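# Learning Small Decision Trees for Data of Bounded NLC-Width: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finding a smallest decision tree for a set of Boolean examples is NP-hard. The problem is known to be fixed-parameter tractable in the NLC-width, or equivalently the rank-width, of the incidence graph. We give a short proof of this theorem. For each cut of the decomposition we add a few artificial examples, each a hybrid of two given examples from opposite sides. One induction shows that decision trees for the two sides can be merged if they treat these hybrids alike, and the algorithm becomes a single recurrence. Given an NLC-expression or a rank decomposition of width $k$, it finds a smallest tree in time $2^{O(k2^k)}n^{O(1)}$, where $n$ is the number of examples and features. This part relies on no outside result. If no decomposition is given, a standard approximation algorithm supplies one.

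**2012 ACM Subject Classification** Theory of computation → Fixed parameter tractability

**Keywords and phrases** decision trees, NLC-width, rank-width, dynamic programming

## 1 Introduction

A decision tree classifies an example by querying its features one at a time. In the learning problem we receive a *classification instance (CI)*, that is, a set $E=E^+\uplus E^-$ of positive and negative examples over a set $F$ of Boolean features. We look for a tree that gives every example its correct sign. A tree with few nodes is easier to read, which motivates the following NP-complete problem [6].

> **Minimum Decision Tree Size (DTS):** decide, for a CI $E$ and an integer $s$, whether some decision tree with at most $s$ nodes classifies $E$.

The parameterized complexity of DTS has been studied for parameters such as the solution size and the Hamming distance between examples [5, 8]. Our subject is the structure of the *incidence graph* $G_I(E)$, which joins each example to the features on which it has value 1. The main theorem of the manuscript [1] is that DTS is fixed-parameter tractable in the NLC-width of this graph. Dabrowski, Eiben, Ordyniak, Paesani and Szeider [4] published the theorem in its equivalent form for rank-width. Both works use dynamic programming along an NLC-expression, and we know of no other approach.

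The difficulty is to combine partial solutions, because a decision tree may interleave features from the two sides of a cut in any order. In [1] this is handled by trees with three kinds of tests: real features, labels of features, and templates for future features. The proof needs two reduction rules, a lemma on how reduction interacts with relabelling, a surgery that plugs subtrees into paths at join nodes, and a separate analysis of relabelling nodes.

We avoid this machinery by enlarging the set of examples. Take one example from each side of a cut, and form the *hybrid* that copies each of them on the features of the opposite side. A cut of rank $k$ has at most $2^k$ hybrids, and a partial solution only has to remember how it splits and classifies them. Partial solutions are then ordinary decision trees over $F$, and labels play no role. The work is done by one gluing lemma (Lemma 8), which concerns two decision trees and does not mention the decomposition.

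The overall plan is that of [1, 4]. In particular, records consisting of a small pruned tree and a counter appear in [1], and Lemma 8(b) replaces the plug-in construction given there. That a hybrid follows its two parents to their common leaf is the rectangle property from communication complexity [7]. Indexing tables by neighbourhood classes on both sides of a cut is familiar from algorithms for boolean-width [2]. Restricting trees to subsets of their leaves, and amalgamating such restrictions, is common in phylogenetics [12]. Our contribution is the use of hybrids as the interface between partial solutions, together with the resulting gluing lemma.

## 2 Preliminaries

### 2.1 Parameterized Complexity

A problem is *fixed-parameter tractable* in a parameter $k$ if instances of size $n$ can be solved in time $g(k)n^{O(1)}$ with $g$ computable. See [3] for background.

### 2.2 Graphs, Rank-width, and NLC-width

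Let $G$ be a graph with vertex set $V$. For $Z\subseteq V$ put $\overline Z=V\setminus Z$. Let $\rho(Z)$ be the rank over $\mathrm{GF}(2)$ of the $Z\times\overline Z$ submatrix of the adjacency matrix.

A *(rank) decomposition* of $G$ is a rooted tree $B$ whose leaves are the vertices of $G$ and whose inner nodes have two children each. We write $V_b$ for the set of leaves of the subtree rooted at $b$. The *width* of $B$ is $\max_b\rho(V_b)$, and the *rank-width* $rw(G)$ is the least width of a decomposition. (The usual unrooted decompositions are rooted by subdividing an edge, which preserves the width.)

A *$k$-NLC-expression* [13] builds a graph from single vertices with labels in $\{1,\dots,k\}$ by two operations. The first applies a map to the labels. The second takes the disjoint union of two graphs and, for some pairs $(i,j)$, joins all vertices labelled $i$ in the first graph to all vertices labelled $j$ in the second. The *NLC-width* of $G$ is the least $k$ for which such an expression builds $G$.

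We cite two results. The first is needed only when no decomposition is given. The second is needed only for the statements about renamable treewidth.

▶ **Proposition 1** ([11]; see also [10]). *Given an $n$-vertex graph $G$ and an integer $k$, one can in time $2^{O(k)}n^{O(1)}$ either find a decomposition of width at most $3k+1$ or correctly report that $rw(G)>k$.*

▶ **Proposition 2** ([9]). *A graph of treewidth $w$ has rank-width at most $w+1$.*

### 2.3 Classification Problems

Fix a finite set $F$ of *features*. A *point* is a function $x:F\to\{0,1\}$. A CI is a set $E=E^+\uplus E^-$ of points, called *examples*. Its incidence graph $G_I(E)$ has vertex set $V=E\cup F$ and an edge $\{e,f\}$ whenever $e(f)=1$. We put $n=|V|$.

Let $M$ be the $E\times F$ matrix with entries $e(f)$. As $G_I(E)$ is bipartite, the matrix of a cut consists of two blocks with no common row or column. Hence, for all $Z\subseteq V$,

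$$\rho(Z)=\operatorname{rank}M[E\cap Z,\;F\setminus Z]+\operatorname{rank}M[E\setminus Z,\;F\cap Z].\tag{1}$$

### 2.4 Decision Trees

A *decision tree (DT)* is either a leaf with a sign $+$ or $-$, or a triple $T=(f,T_0,T_1)$. In the latter case the root *tests* the feature $f\in F$, and the DTs $T_0$ and $T_1$ are its left and right subtrees. A point $x$ moves from the root into $T_{x(f)}$ and continues until it reaches a leaf, whose sign it receives. A DT *classifies* a set of examples if each of them receives its own sign. The *size* $|T|$ is the number of nodes. A DT with $\ell$ leaves has size $2\ell-1$, so it suffices to minimize the number of leaves.

Let $X$ be a set of points. The *trace* $T[X]$ of $T$ on $X$ is obtained in three steps.

1. Write on each leaf the set of points of $X$ that reach it.
2. *Prune* the tree: delete every node whose subtree holds no point, and then replace every node with only one child by that child.
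3. Erase the features from the inner nodes.

Thus a trace is an ordered binary tree whose leaves carry signs and the parts of a partition of $X$. Its number of leaves, denoted $\ell(T[X])$, is the number of leaves of $T$ reached by $X$. The only trace on $\emptyset$ is the empty tree $\varepsilon$.

Let $T=(f,T_0,T_1)$ and $X_c=\{x\in X\mid x(f)=c\}$. If $X=X_c$ for some $c$, then $T[X]=T_c[X]$. Otherwise $T[X]$ consists of a root with left subtree $T_0[X_0]$ and right subtree $T_1[X_1]$. We use this without further mention.

▶ **Observation 3.** *Let $\tau=T[X]$.*

*(a) For $Y\subseteq X$, the trace $T[Y]$ can be computed from $\tau$ and $Y$ alone. We denote it by $\tau[Y]$.*

*(b) If $X\neq\emptyset$, then some DT with exactly $\ell(\tau)$ leaves has trace $\tau$ on $X$.*

**Proof.** For (a), remove the points outside $Y$ from $\tau$ and prune again. For (b), prune $T$ but keep the features. Every bypassed test sent all points of $X$ that reached it the same way, so each point of $X$ reaches the same leaf as before. ◀

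▶ **Lemma 4.** *There are at most $(8m)^m$ traces on a set of $m\ge1$ points. They can be listed in time $(8m)^m(m+|F|)^{O(1)}$, each with a DT that realizes it and has at most $m$ leaves.*

**Proof.** There are at most $4^m$ ordered binary trees with at most $m$ leaves. Each admits at most $2^m$ choices of signs and at most $m^m$ distributions of the points with no empty leaf. Such a candidate is a trace if and only if, for every inner node, some feature is 0 on all points of its left subtree and 1 on all points of its right subtree. We check this by trying every feature at every node. ◀

## 3 From NLC-width and Renamable Treewidth to Rank-width

Besides NLC-width, the manuscript [1] considers the *renamable treewidth* $rtw(E)$. This is the least treewidth of $G_I(E')$ over all CIs $E'$ obtained by complementing some columns of $M$. Both parameters bound the rank-width.

▶ **Lemma 5.** *A $k$-NLC-expression of a graph can be turned in polynomial time into a decomposition of width at most $k$. Moreover, $rw(G_I(E))\le rtw(E)+3$ for every CI $E$.*

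**Proof.** Take the tree of the expression and suppress its relabelling nodes. Vertices of $V_b$ that have the same label at $b$ have the same neighbours outside $V_b$. The matrix defining $\rho(V_b)$ therefore has at most $k$ distinct rows.

Complementing columns adds a matrix of rank at most 1 to $M$. By (1), this changes each $\rho(Z)$ by at most 2. Now apply Proposition 2. ◀

## 4 An FPT-Algorithm for NLC-width and Rank-width

This section proves the following two theorems. The first follows quickly from the second.

▶ **Theorem 6.** *DTS can be solved in time $2^{2^{O(k)}}n^{O(1)}$, where $k$ is the NLC-width of $G_I(E)$, the rank-width of $G_I(E)$, or the renamable treewidth of $E$. In particular, DTS is fixed-parameter tractable in each of these parameters.*

▶ **Theorem 7.** *Given a CI $E$ and an NLC-expression or a decomposition of $G_I(E)$ of width at most $k$, a smallest DT that classifies $E$ can be computed in time $2^{O(k2^k)}n^{O(1)}$.*

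If $|E|\le1$, a single leaf is optimal. From now on let $|E|\ge2$. By Lemma 5, we may assume for Theorem 7 that a decomposition $B$ of width at most $k$ is given.

### 4.1 The Idea Behind the Algorithm

In dynamic programming on a tree decomposition, two subproblems overlap in a small separator. Solutions that agree on the separator can be united, and the cost of the overlap is subtracted once.

The two sides of a cut of $B$ share no example, so we create an overlap by adding the hybrids to both sides. Hybrids have no prescribed sign, and therefore adding them does not change the optimum. Two DTs "agree" if they have the same trace on the hybrids.

For instance, let $M$ be an identity matrix. Consider a cut that has examples on both sides and keeps each example together with its own feature. Its only hybrid is the all-zero point. The two sides then only have to agree on the sign of that point, which is the answer the tree gives when all its tests return 0.

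### 4.2 The Gluing Lemma and the Records

Call two sets $X,Y$ of points *linked* if there is a partition $F=I\uplus J$ with the following property. For all $x\in X$ and $y\in Y$, the *hybrid* $x*y$, which equals $y$ on $I$ and $x$ on $J$, belongs to $X\cap Y$.

▶ **Lemma 8 (gluing).** *Let $X$ and $Y$ be linked, and let $H=X\cap Y$.*

*(a) Every DT $T$ satisfies $\ell(T[X\cup Y])=\ell(T[X])+\ell(T[Y])-\ell(T[H])$.*

*(b) If $S$ and $T$ are DTs with $S[H]=T[H]$, then there is a DT $U$ with $U[X]=S[X]$ and $U[Y]=T[Y]$.*

**Proof.** (a) If $x\in X$ and $y\in Y$ reach the same leaf, they agree on all features tested on the way, so $x*y\in H$ reaches this leaf too. The leaves reached by both $X$ and $Y$ are thus exactly those reached by $H$.

(b) We use induction on $|S|+|T|$. The statement is symmetric under exchanging $(X,S,I)$ with $(Y,T,J)$. If $X=\emptyset$ take $U=T$, and if $Y=\emptyset$ take $U=S$. Otherwise, forming hybrids shows that $H\ne\emptyset$ and that

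> (∗) every point of $Y$ agrees on $I$ with a point of $H$, and every point of $X$ agrees on $J$ with a point of $H$.

*Case 1: the root of $S$ or of $T$ tests a feature that is constant on $H$.* By symmetry, let $S=(f,S_0,S_1)$ with $f$ equal to $c$ on $H$. Then $S_c[H]=S[H]=T[H]$. Induction gives a DT $U'$ with $U'[X]=S_c[X]$ and $U'[Y]=T[Y]$.

- If $f\in J$, then $f$ equals $c$ on $X$ by (∗). So $S[X]=S_c[X]$, and we take $U=U'$.
- If $f\in I$, then $f$ equals $c$ on $Y$ by (∗). Let $U$ be $S$ with the subtree $S_c$ replaced by $U'$. Then $U[Y]=U'[Y]=T[Y]$. Also $U[X]=S[X]$, because $U'$ and $S_c$ have the same trace on every subset of $X$ by Observation 3(a).

Outside Case 1, each of $S$ and $T$ is a leaf exactly when its trace on $H$ is a leaf. As these traces are equal, two cases remain.

*Case 2: $S$ and $T$ are leaves.* They have the same sign, and we take $U=S=T$.

*Case 3: $S=(f,S_0,S_1)$ and $T=(g,T_0,T_1)$, where neither $f$ nor $g$ is constant on $H$.* Let $X_c,Y_c,H_c$ be the subsets of $X,Y,H$ on which $f$ equals $c$. Since $S[H]=T[H]$, the features $f$ and $g$ coincide on $H$, and $S_c[H_c]=T_c[H_c]$ for $c=0,1$.

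Choose $x\in H_0$ and $y\in H_1$. If one of $f,g$ were in $I$ and the other in $J$, they would differ on $x*y\in H$. So by symmetry we may assume $f,g\in I$. By (∗), $f$ and $g$ then coincide on all of $Y$.

The sets $X_c$ and $Y_c$ have intersection $H_c$. They are linked by the same partition, since a hybrid of two points with value $c$ at $f$ also has value $c$ at $f$. Induction gives DTs $U_c$ with $U_c[X_c]=S_c[X_c]$ and $U_c[Y_c]=T_c[Y_c]$. Put $U=(f,U_0,U_1)$. Then $U[X]=S[X]$, and $U[Y]=T[Y]$ because $f$ and $g$ coincide on $Y$. ◀

Given $I$ and $J$, the proof of (b) is a polynomial-time recursive procedure. Indeed, the same induction bounds both the number of calls and $|U|$ by $|S|+|T|$.

We next obtain linked sets from cuts. For $Z\subseteq V$ define

$$C(Z)=\{x\in\{0,1\}^F\mid x\text{ agrees on }F\setminus Z\text{ with some example in }E\cap Z\},$$

$$H(Z)=C(Z)\cap C(\overline Z).$$

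The operator $C$ is monotone: $Z\subseteq Z'$ implies $C(Z)\subseteq C(Z')$.

▶ **Lemma 9.** *Let $Z\subseteq V$.*

*(a) The set $H(Z)$ has at most $2^{\rho(Z)}$ points and can be computed in polynomial time.*

*(b) If $H(Z)\subseteq X\subseteq C(Z)$ and $H(Z)\subseteq Y\subseteq C(\overline Z)$, then $X$ and $Y$ are linked and $X\cap Y=H(Z)$.*

**Proof.** (a) The points of $H(Z)$ are exactly the concatenations of a row of $M[E\cap Z,F\setminus Z]$ with a row of $M[E\setminus Z,F\cap Z]$. A matrix of rank $r$ over $\mathrm{GF}(2)$ has at most $2^r$ distinct rows, so the bound follows from (1).

(b) The equality $X\cap Y=H(Z)$ is immediate. Take $I=F\cap Z$ and $J=F\setminus Z$, and let $x\in X$ and $y\in Y$. Membership in $C(Z)$ depends only on the values on $J$, where $x*y$ equals $x$. Membership in $C(\overline Z)$ depends only on the values on $I$, where $x*y$ equals $y$. Hence $x*y\in H(Z)$. ◀

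For a node $b$ of $B$, put $E_b=E\cap V_b$ and $H_b=H(V_b)$. Let $P_b$ be the union of the sets $H_d$ over all nodes $d$ of the subtree rooted at $b$, including $b$ itself. The *record* of $b$ for a trace $\tau$ on $H_b$ is

$$R_b(\tau)=\min\{\,\ell(T[P_b])\mid T\text{ is a DT that classifies }E_b\text{ and }T[H_b]=\tau\,\},$$

where $\min\emptyset=\infty$. Here $T$ may test any feature of $F$. A DT that attains the minimum is a *witness* for $R_b(\tau)$.

### 4.3 Proof of the Main Theorems

We compute the records from the leaves of $B$ to its root.

▶ **Lemma 10 (leaf node).** *If the leaf $b$ is a feature, then $H_b=\emptyset$ and $R_b(\varepsilon)=0$. If it is an example $e$, then $H_b=\{e\}$, and $R_b(\tau)$ is $1$ if $\tau$ gives $e$ its correct sign and $\infty$ otherwise.*

**Proof.** For a feature $f$ we have $C(\{f\})=\emptyset$. For an example $e$ we have $C(\{e\})=\{e\}$, while $C(V\setminus\{e\})$ contains all points because $|E|\ge2$. The values follow since $P_b=H_b$, and a single leaf witnesses each finite value. ◀

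In particular, $E_b\subseteq P_b$ holds for every node $b$.

▶ **Lemma 11 (join node).** *Let $b$ have children $b_1,b_2$. Abbreviate the subscript $b_i$ to $i$, and put $W=H_b\cup H_1\cup H_2$. For every trace $\tau$ on $H_b$,*

$$R_b(\tau)=\min_{\omega}\Big(\ell(\omega)+\sum_{i=1}^2\big(R_i(\omega[H_i])-\ell(\omega[H_i])\big)\Big),\tag{2}$$

*where $\omega$ ranges over the traces on $W$ with $\omega[H_b]=\tau$.*

**Proof.** Since $C$ is monotone, $H_i\subseteq P_i\subseteq C(V_i)$. Both $V_{3-i}$ and $\overline{V_b}$ are subsets of $\overline{V_i}$, so monotonicity also gives $P_{3-i}\cup H_b\subseteq C(\overline{V_i})$. Hence $H_i\subseteq W\subseteq W\cup P_{3-i}\subseteq C(\overline{V_i})$. By Lemma 9(b):

- $P_1$ and $W$ are linked, with intersection $H_1$;
- $P_2$ and $W\cup P_1$ are linked, with intersection $H_2$.

As $P_b=W\cup P_1\cup P_2$, two applications of Lemma 8(a) show that every DT $T$ satisfies

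$$\ell(T[P_b])=\ell(T[W])+\sum_{i=1}^2\big(\ell(T[P_i])-\ell(T[H_i])\big).\tag{3}$$

To prove "$\ge$" in (2), assume that $R_b(\tau)$ is finite, take a witness $T$, and put $\omega=T[W]$. Then $\omega[H_b]=\tau$. Since $T$ classifies $E_i$, we have $\ell(T[P_i])\ge R_i(\omega[H_i])$. Now apply (3).

To prove "$\le$", take a trace $\omega=T[W]$ whose term in (2) is finite, and let $S_i$ be a witness for $R_i(\omega[H_i])$. Then $S_1[H_1]=T[H_1]$, so Lemma 8(b) for the first linked pair gives a DT $T'$ with $T'[P_1]=S_1[P_1]$ and $T'[W]=\omega$. Next, $S_2[H_2]=\omega[H_2]=T'[H_2]$, so Lemma 8(b) for the second pair gives a DT $U$ with $U[P_2]=S_2[P_2]$ and $U[W\cup P_1]=T'[W\cup P_1]$. By Observation 3(a),

$$U[P_1]=S_1[P_1],\qquad U[P_2]=S_2[P_2],\qquad U[W]=\omega,\qquad U[H_b]=\tau.$$

Traces retain signs and $E_i\subseteq P_i$, so $U$ classifies $E_b=E_1\cup E_2$. By (3), $\ell(U[P_b])$ equals the term of $\omega$ in (2). ◀

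**Proof of Theorem 7.** We compute all records by Lemmas 10 and 11. By Lemma 9(a), each set $H_b$ or $W$ has at most $3\cdot2^k$ points. Lemma 4 lists the $2^{O(k2^k)}$ traces on such a set, and Observation 3(a) provides their restrictions. As $B$ has $2n-1$ nodes, the total time is $2^{O(k2^k)}n^{O(1)}$.

Within the same time bound we store a witness for each finite record, constructed as in the proof of Lemma 11. It is glued from one witness of each child and one DT of size $O(2^k)$, so all stored witnesses have size $O(2^kn)$.

At the root $r$ we have $E_r=E$ and $H_r\subseteq C(\emptyset)=\emptyset$. Thus $R_r(\varepsilon)$ is the minimum of $\ell(T[P_r])$ over all DTs $T$ that classify $E$. Such DTs exist because the examples are distinct points, and each of them has at least $R_r(\varepsilon)$ leaves. Conversely, apply Observation 3(b) to the stored witness and the set $P_r\supseteq E$. The result classifies $E$ and has exactly $R_r(\varepsilon)$ leaves, so it is a smallest DT for $E$. ◀

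**Proof of Theorem 6.** For each of the three parameters, Lemma 5 gives $rw(G_I(E))\le k+3$. Run the algorithm of Proposition 1 with the bounds $1,2,\dots$ until it returns a decomposition. This takes time $2^{O(k)}n^{O(1)}$, and the decomposition has width at most $3k+10$. Compute a smallest DT by Theorem 7 and compare its size with $s$. ◀

## 5 Conclusion

We have reproved that DTS on Boolean data is fixed-parameter tractable in the NLC-width and in the rank-width of the incidence graph. Once the hybrids are added, a cut of small rank acts as a small separator: trees that agree on it can be glued, and their leaves are counted by inclusion–exclusion. The argument leaves the following questions unanswered.

- Can the double-exponential dependence on the width be reduced?
- Is minimizing the height also fixed-parameter tractable in the rank-width? A version of this question is posed in [1]. Lemma 8(b) does not refer to the objective, but Lemma 8(a) is specific to counting leaves.
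- Is there a suitable notion of hybrid for threshold tests over unbounded ordered domains, a setting also raised in [1]?

## References

1. Anonymous. Fixed-parameter tractability of learning small decision trees (full paper). Manuscript.
2. Binh-Minh Bui-Xuan, Jan Arne Telle, and Martin Vatshelle. Boolean-width of graphs. *Theoret. Comput. Sci.*, 412(39):5187–5204, 2011.
3. Marek Cygan, Fedor V. Fomin, Łukasz Kowalik, Daniel Lokshtanov, Dániel Marx, Marcin Pilipczuk, Michał Pilipczuk, and Saket Saurabh. *Parameterized Algorithms*. Springer, 2015.
4. Konrad K. Dabrowski, Eduard Eiben, Sebastian Ordyniak, Giacomo Paesani, and Stefan Szeider. Learning small decision trees for data of low rank-width. In *Proc. AAAI 2024*, pages 10476–10483. AAAI Press, 2024. doi:10.1609/aaai.v38i9.28916.
5. Eduard Eiben, Sebastian Ordyniak, Giacomo Paesani, and Stefan Szeider. Learning small decision trees with large domain. In *Proc. IJCAI 2023*, 2023.
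6. Laurent Hyafil and Ronald L. Rivest. Constructing optimal binary decision trees is NP-complete. *Information Processing Letters*, 5(1):15–17, 1976.
7. Eyal Kushilevitz and Noam Nisan. *Communication Complexity*. Cambridge University Press, 1997.
8. Sebastian Ordyniak and Stefan Szeider. Parameterized complexity of small decision tree learning. In *Proc. AAAI 2021*. AAAI Press, 2021.
9. Sang-il Oum. Rank-width is less than or equal to branch-width. *J. Graph Theory*, 57(3):239–244, 2008.
10. Sang-il Oum. Rank-width: algorithmic and structural results. *Discrete Appl. Math.*, 231:15–24, 2017.
11. Sang-il Oum and Paul D. Seymour. Approximating clique-width and branch-width. *J. Combin. Theory Ser. B*, 96(4):514–528, 2006.
12. Charles Semple and Mike Steel. *Phylogenetics*. Oxford University Press, 2003.
13. Egon Wanke. $k$-NLC graphs and polynomial algorithms. *Discrete Appl. Math.*, 54(2–3):251–266, 1994.
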